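\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\bx}{{\bf x}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf On the Inclusion Constants of Radial Kernels on Finite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least constant $\lambda_n$ such that $\lambda_n$ times one radial kernel dominates another on every set of $n$ points, in Euclidean spaces of unrestricted dimension. When a Gaussian kernel is to be dominated by a mixture of Gaussians with a positive continuous mixing density, $\lambda_n/\log n$ has an explicit positive limit. When an exponential kernel of width $\sigma_1$ is to be dominated by one of width $\sigma_2<\sigma_1$, $\lambda_n$ equals $n^{\frac2\pi\arcsin(1-\sigma_2^2/\sigma_1^2)}$ up to powers of $\log n$. The lower bounds come from points on orthogonal axes. The matching upper bounds come from an inequality for Gaussian kernel matrices of complex width. We finish with a table of growth rates for all pairs of Gaussian, exponential and inverse multiquadric kernels.
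\end{abstract}

\section{Introduction}

The reproducing kernel Hilbert space (RKHS) of a kernel $K$ is contained in that of a kernel $G$ exactly when $\lambda G-K$ is a kernel for some constant $\lambda$ \cite{Aronszajn}. The least such $\lambda$, which we call the inclusion constant, is the squared norm of the embedding. It measures how much larger the norm of an interpolant may become when $K$ is replaced by $G$.

Zhang and Zhao \cite{ZZ} tabulated the inclusion relations among the common translation invariant kernels on $\bR^d$ and estimated many of the constants. Their table contains three radial families, the Gaussian kernels, the exponential kernels and the inverse multiquadrics:
$$
G_\gamma(x,y)=e^{-\|x-y\|^2/\gamma},\qquad \cE_\sigma(x,y)=e^{-\|x-y\|/\sigma},\qquad M_\beta(x,y)=(1+\|x-y\|^2)^{-\beta}.
$$
Most inclusions among these deteriorate as $d$ grows. For instance, the constant for the inclusion of a Gaussian RKHS in an exponential one is unbounded in $d$. Two exponential kernels of widths $\sigma_1>\sigma_2$ have the same RKHS, but one of the two constants is $(\sigma_1/\sigma_2)^d$. A learning algorithm, however, evaluates a kernel only at finitely many points. We ask how far the results of \cite{ZZ} improve when the number of points is prescribed and the dimension is not.

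For $n\ge2$, let $\lambda_n(K,G)$ be the least $\lambda$ such that the matrix
$$
\bigl[\lambda G(x_j,x_k)-K(x_j,x_k)\bigr]_{j,k=1}^n
$$
is positive semi-definite for all $d$ and all $x_1,\dots,x_n\in\bR^d$. We put $\lambda_n(K,G)=+\infty$ if there is no such $\lambda$. The points need not be separated or lie in a fixed bounded set, and the matrices are not regularized. We shall prove that
\begin{equation}\label{intro1}
\lim_{n\to\infty}\frac{\lambda_n(G_\gamma,\cE_\sigma)}{\log n}=\frac{2\sigma}{\pi^{3/2}\sqrt\gamma}\,e^{\gamma/(4\sigma^2)}
\end{equation}
and that
\begin{equation}\label{intro2}
\lim_{n\to\infty}\frac{\log\lambda_n(\cE_{\sigma_1},\cE_{\sigma_2})}{\log n}=\frac2\pi\arcsin\Bigl(1-\frac{\sigma_2^2}{\sigma_1^2}\Bigr),\qquad \sigma_1>\sigma_2.
\end{equation}
A formula like (\ref{intro1}) holds with $\cE_\sigma$ replaced by any mixture of Gaussians with a positive continuous mixing density. In each case we construct point sets that force the stated growth, and then show that no point set forces faster growth.

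Since $n$ points span an affine space of dimension less than $n$, the Fourier criterion of \cite{ZZ} gives the bound $O(\sqrt n)$ for the constant in (\ref{intro1}) and an exponential bound for that in (\ref{intro2}). The closest dimension-free result is Vyb\'iral's refinement of the Schur product theorem \cite{Vybiral}, which Khare \cite{Khare} generalized and explained as a trace inequality. It implies that both constants are $O(n)$. Inclusions among exponential power kernels were studied further in \cite{ChenXu}. On finite sets, Wenzel and Iske \cite{WI} compared the Rayleigh quotients of kernels of different finite smoothness in a fixed dimension. On the line, Erd\'elyi, Musco and Musco \cite{EMM} obtained weighted bounds for exponential sums that depend only on the number of terms, and applied them to kernel matrices. We know of no earlier determination of the order of growth in (\ref{intro1}) or (\ref{intro2}).

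Section 2 contains the tools, namely an extension of Vyb\'iral's bound to Gaussian kernels of complex width and the constructions used for lower bounds. The logarithmic law is proved in Section 3 and the arcsine law in Section 4. Section 5 gives the growth of $\lambda_n$ for every pair of kernels from the three families.

\section{Quadratic Forms of Gaussian Kernel Matrices}

For a Borel probability measure $\mu$ on $\bR_+:=[0,\infty)$, set
$$
K_\mu(x,y):=\int_{\bR_+} e^{-t\|x-y\|^2}d\mu(t).
$$
By Schoenberg's theorem \cite{Schoenberg}, these are the continuous radial functions that equal $1$ on the diagonal and are kernels in every dimension. The measures of $G_\gamma$, $\cE_\sigma$ and $M_\beta$ are, respectively (see \cite[Section 3]{ZZ}),
\begin{equation}\label{measures}
\delta_{1/\gamma},\qquad \frac1{2\sigma\sqrt\pi}\,e^{-1/(4\sigma^2t)}\,t^{-3/2}dt,\qquad \frac1{\Gamma(\beta)}\,t^{\beta-1}e^{-t}dt.
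\end{equation}
Proposition 3.4 of \cite{ZZ} says that the nondecreasing sequence $\lambda_n(K_\mu,K_\nu)$ is bounded if and only if $\mu$ has a bounded density with respect to $\nu$. Our subject is its growth when this condition fails.

Denote by $\cF_n$ the set of all functions
\begin{equation}\label{F}
F(z)=\sum_{j,k=1}^nc_jc_ke^{-z\|x_j-x_k\|^2},\qquad z\in\bC,
\end{equation}
where $c_j\in\bR$, the points $x_j\in\bR^d$ need not be distinct, and $d$ is arbitrary. Such a function is entire and is bounded on the right half-plane. If $\xi$ is a centered Gaussian vector with covariance $2I$, then
\begin{equation}\label{expectation}
F(s^2)=\bE\,\Bigl|\sum_{j=1}^nc_je^{is(x_j,\xi)}\Bigr|^2,\qquad s\in\bR.
\end{equation}
In particular, $F\ge0$ on $\bR_+$. By definition, $\lambda_n(K_\mu,K_\nu)$ is the least $\lambda$ such that
\begin{equation}\label{variational}
\int F\,d\mu\le\lambda\int F\,d\nu\quad\mbox{for all }F\in\cF_n.
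\end{equation}
If $\nu$ has a positive density, then $\int F\,d\nu=0$ only for $F=0$. In proving upper bounds for such $\nu$ we may therefore assume $\int F\,d\nu=1$.

The letters $c$ and $C$ will denote positive constants that do not depend on $n$ or $F$. They may depend on the kernels unless they are called absolute. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for all large $n$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

Our main upper bounds rest on the following inequality. Let $D_T:=\{z\in\bC:|z-T/2|\le T/2\}$ be the disc with diameter $[0,T]$.

\begin{theorem}\label{disc}
For all $F\in\cF_n$, $T>0$ and $z\in D_T$, we have $|F(z)|\le nF(T)$.
\end{theorem}
\begin{proof}
By the maximum principle, we may assume that $z=T(1-\zeta)/2$ with $|\zeta|=1$. Give $\bC^{2d}$ its Hermitian inner product and consider the feature map
$$
\Phi(u):=e^{-T\|u\|^2/2}\bigoplus_{m\ge0}\sqrt{T^m/m!}\;u^{\otimes m},\qquad u\in\bC^{2d}.
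$$
It satisfies $(\Phi(u),\Phi(v))=\exp\bigl(T(u,v)-\frac T2\|u\|^2-\frac T2\|v\|^2\bigr)$. With $F$ as in (\ref{F}), put
$$
u_{jk}:=\tfrac1{\sqrt2}\bigl((x_j+x_k)\oplus(x_j-x_k)\bigr),\qquad
v_{jk}:=\tfrac1{\sqrt2}\bigl((x_j+x_k)\oplus\zeta(x_j-x_k)\bigr).
$$
Then $(u_{jk},u_{lm})=(v_{jk},v_{lm})=(x_j,x_l)+(x_k,x_m)$, so that
\begin{equation}\label{gram}
(\Phi(u_{jk}),\Phi(u_{lm}))=(\Phi(v_{jk}),\Phi(v_{lm}))=e^{-\frac T2\|x_j-x_l\|^2}e^{-\frac T2\|x_k-x_m\|^2}.
\end{equation}
Also $(v_{jk},u_{jk})=\|u_{jk}\|^2-\frac{1-\zeta}2\|x_j-x_k\|^2$, so that
\begin{equation}\label{cross}
(\Phi(v_{jk}),\Phi(u_{jk}))=e^{-z\|x_j-x_k\|^2}.
\end{equation}
Define an operator on the feature space by
$$
Aw:=\sum_{j,k=1}^nc_jc_k\,(w,\Phi(u_{jk}))\,\Phi(v_{jk}).
$$
By (\ref{cross}), $\tr A=F(z)$. By (\ref{gram}), its Hilbert--Schmidt norm satisfies
$$
\|A\|_{\rm HS}^2=\sum_{j,k,l,m}c_jc_kc_lc_m\,e^{-T\|x_j-x_l\|^2}e^{-T\|x_k-x_m\|^2}=F(T)^2.
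$$
The modulus of the trace is at most the sum of the singular values, and at most $n^2$ of these are nonzero. The Cauchy--Schwarz inequality now gives $|\tr A|\le n\|A\|_{\rm HS}$.
\end{proof}

The factor $n$ cannot be lowered, as one sees from $z=0$, $c_j=1$ and points far apart. For real $z$ the theorem follows from the Schur product theorem and the result of \cite{Vybiral} that the entrywise square of a real $n\times n$ correlation matrix dominates $1/n$ times the all-ones matrix. Comparing a trace with a Hilbert--Schmidt norm is the method of \cite{Khare}. The additional step here is to work with pairs of points and rotate their differences by $\zeta$. Complex values of $z$ will be essential in Sections 3 and 4.

The discs $D_T$ increase with $T$, and every compact subset of the open right half-plane lies in one of them. Suppose that $\nu$ has a positive density and $\int F\,d\nu=1$. Integrating Theorem \ref{disc} over $T\ge R$ yields
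\begin{equation}\label{local}
|F(z)|\le\frac n{\nu([R,\infty))},\qquad z\in D_R,\ R>0.
\end{equation}

To the right of the disc we shall need only a crude estimate, which is obtained by Tur\'an's interpolation argument \cite{Turan}.

\begin{lemma}\label{turan}
For all $F\in\cF_n$ and $t\ge T>0$, we have $F(t)\le(500\,t/T)^nF(T)$.
\end{lemma}
\begin{proof}
Let $m:=\lceil n\sqrt{t/T}\,\rceil$, $h:=\sqrt t/m$ and $z_j:=e^{ih(x_j,\xi)}$, with $\xi$ as in (\ref{expectation}). The Newton interpolant of $z^m$ at $z_1,\dots,z_n$ is $\sum_{k=0}^{n-1}a_k\prod_{j\le k}(z-z_j)$, where $a_k$ is the sum of all $\binom mk$ monomials of degree $m-k$ in $z_1,\dots,z_{k+1}$. The moduli of the coefficients of this polynomial therefore add up to at most
$$
\sum_{k=0}^{n-1}2^k\binom mk\le\Bigl(\frac{2em}n\Bigr)^n\le\bigl(4e\sqrt{t/T}\bigr)^n.
$$
Consequently,
$$
\Bigl|\sum_jc_jz_j^m\Bigr|^2\le(16e^2t/T)^n\sum_{k=0}^{n-1}\Bigl|\sum_jc_jz_j^k\Bigr|^2 .
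$$
Taking expectations gives $F(t)\le(16e^2t/T)^n\sum_{k<n}F(k^2h^2)$. As $k^2h^2\le T$, the last sum is at most $n^2F(T)\le4^nF(T)$ by Theorem \ref{disc}. Finally, $64e^2<500$.
\end{proof}

We turn to lower bounds. The main construction places one point on each coordinate axis, at a random distance from the origin and with a coefficient $\pm1$. It is an instance of Maurey's sampling method \cite{Pisier}.

\begin{lemma}\label{axes}
Let $\tau$ be a nonzero real Borel measure on $\bR_+$ of finite total variation $\|\tau\|$, and let $g(t):=\int e^{-at}d\tau(a)$. Then for all probability measures $\mu,\nu$ on $\bR_+$,
$$
\lambda_n(K_\mu,K_\nu)\ge\frac{\int g^2d\mu}{\int g^2d\nu+\|\tau\|^2/(n-1)}.
$$
\end{lemma}
\begin{proof}
Write $d\tau=\epsilon\,d|\tau|$ with $\epsilon=\pm1$, and draw $a_1,\dots,a_n$ independently from $|\tau|/\|\tau\|$. In (\ref{F}) take $c_j:=\epsilon(a_j)$ and $x_j:=\sqrt{a_j}\,e_j$, where $e_1,\dots,e_n$ is the standard basis of $\bR^n$. Since $\|x_j-x_k\|^2=a_j+a_k$ for $j\ne k$,
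$$
\bE F(t)=n+n(n-1)\,g(t)^2/\|\tau\|^2 .
$$
It remains to take expectations in (\ref{variational}).
\end{proof}

Two simpler configurations will be used in Section 5. Suppose that $K(x,y)=\kappa_1(\|x-y\|)$ and $G(x,y)=\kappa_2(\|x-y\|)$ are kernels of the above type. The vertices of a regular simplex of edge $r$, with $c_j=1$, give
\begin{equation}\label{simplex}
\lambda_n(K,G)\ge\frac{1+(n-1)\kappa_1(r)}{1+(n-1)\kappa_2(r)}.
\end{equation}
Next, for $1\le k<n$, take the points $0,h,\dots,kh$ on a line, with the coefficients of the $k$-th difference quotient. Then $F(t)=\bE|(e^{ih\sqrt t\,\xi}-1)/h|^{2k}$. This is at most $t^k\,\bE\xi^{2k}$ and converges to it as $h\to0$. By Fatou's lemma,
\begin{equation}\label{moments}
\lambda_n(K_\mu,K_\nu)\ge\frac{\int t^kd\mu(t)}{\int t^kd\nu(t)},\qquad 1\le k<n,
\end{equation}
provided that the denominator is positive and finite.

\section{Gaussian Kernels and Their Mixtures}

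In this section $d\nu(t)=v(t)dt$ is a probability measure whose density $v$ is positive and continuous on $(0,\infty)$. By (\ref{measures}), this covers the exponential kernels and the inverse multiquadrics. We shall bound a value of $F$ by a Riemann sum, using the classical contour estimate for the trapezoidal rule (see \cite{TW}) in the following form.

\begin{lemma}\label{trapezoid}
Let $b,L,B>0$ and $0<h\le1$, and let $f$ be an entire function that is nonnegative on $\bR$. Suppose that $|f|\le B$ on the rectangle $|\re s|\le L+1$, $|\im s|\le b$, and that $|f|\le Be^{-2\pi b/h}$ on the part of it where $|\re s|\ge L$. Then
$$
hf(0)\le\int_{-L-1}^{L+1}f(s)\,ds+\frac{4(L+1+b)B}{e^{2\pi b/h}-1}.
$$
\end{lemma}
\begin{proof}
Choose an integer $m\ge0$ with $L':=(m+\frac12)h\in[L,L+1]$. Let $R_+$ and $R_-$ be the upper and lower halves of the positively oriented rectangular contour with vertices $\pm L'\pm ib$. Apply the residue theorem to $f(s)/(e^{2\pi is/h}-1)$, and use the identity $\frac1{q-1}=-1-\frac1{q^{-1}-1}$ on $R_+$. The result is
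$$
h\sum_{|k|\le m}f(kh)=\int_{-L'}^{L'}f(s)\,ds-\int_{R_+}\frac{f(s)\,ds}{e^{-2\pi is/h}-1}+\int_{R_-}\frac{f(s)\,ds}{e^{2\pi is/h}-1}.
$$
On the horizontal sides, the denominators have modulus at least $e^{2\pi b/h}-1$. On the vertical sides the exponentials are negative, so the denominators have modulus at least $1$. Both contour integrands are thus bounded by $B/(e^{2\pi b/h}-1)$. The sum on the left is at least $hf(0)$.
\end{proof}

\begin{theorem}\label{loglaw}
Let $\nu$ be a probability measure with a positive continuous density $v$ on $(0,\infty)$. Then for every $\gamma>0$,
$$
\lim_{n\to\infty}\frac{\lambda_n(G_\gamma,K_\nu)}{\log n}=\frac{\gamma}{\pi^2\,v(1/\gamma)}.
$$
\end{theorem}
\begin{proof}
Dilating the points by $\sqrt\gamma$ replaces $G_\gamma$ by $G_1$ and $v(t)$ by $v(t/\gamma)/\gamma$. So we assume $\gamma=1$, and we abbreviate $\lambda_n(G_1,K_\nu)$ to $\lambda_n$.

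We begin with the lower bound. For $\omega\ge1$ and $\re z>0$, let
\begin{equation}\label{g}
g(z):=\frac{4z}{(1+z)^2}\cdot\frac1{2\omega}\int_{-\omega}^\omega z^{iy}dy,\qquad\mbox{so that}\qquad g(e^s)=\frac1{\cosh^2(s/2)}\cdot\frac{\sin\omega s}{\omega s}.
\end{equation}
Since $|z^{iy}|\le e^{\pi\omega/2}$ for $|y|\le\omega$ and $|1+z|\ge\max(1,|z|)$, we have
$$
|g(z)|+|g'(z)|\le\frac{C\omega e^{\pi\omega/2}}{|1+z|},\qquad\re z>0,
$$
with $C$ absolute. Apply the Paley--Wiener theorem for the half-plane to $g$ and to $g'$. It shows that $g$ is the Laplace transform of a function $p$ such that $p(a)$ and $ap(a)$ have norms at most $C\omega e^{\pi\omega/2}$ in $L^2(\bR_+)$. The function $p$ is real because $g$ is real on $(0,\infty)$. By the Cauchy--Schwarz inequality, $d\tau(a):=p(a)da$ satisfies $\|\tau\|\le C\omega e^{\pi\omega/2}$. For large $n$ we choose
\begin{equation}\label{omega}
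\omega:=\frac{\log n-4\log\log n}\pi,\qquad\mbox{which gives}\qquad\frac{\|\tau\|^2}{n-1}\le\frac C{(\log n)^2}.
\end{equation}
The function $e^sv(e^s)$ is continuous and integrable, so the approximation property of the Fej\'er kernel yields
$$
\omega\int g^2d\nu=\int_\bR\frac{\sin^2\omega s}{\omega s^2}\cdot\frac{e^sv(e^s)}{\cosh^4(s/2)}\,ds\to\pi v(1).
$$
As $g(1)=1$, Lemma \ref{axes} shows that $\liminf\lambda_n/\log n\ge1/(\pi^2v(1))$.

For the upper bound, fix $0<b<\pi/2$ and $\eta>0$, and put
$$
\kappa:=1+\eta b^2+\eta,\qquad L:=\sqrt{\kappa/\eta},\qquad h:=\frac{2\pi b}{\kappa\log n}.
$$
Let $F\in\cF_n$ with $\int F\,d\nu=1$, and set $f(s):=F(e^s)\,n^{-\eta s^2}$. The exponential function maps the rectangle of Lemma \ref{trapezoid} onto a fixed compact subset of the open right half-plane. Hence (\ref{local}) gives, on that rectangle,
$$
|f(s)|\le B\,n^{-\eta(\re s)^2},\qquad B:=Cn^{1+\eta b^2},
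$$
where $C$ depends only on $\nu$, $b$ and $\eta$. Since $e^{2\pi b/h}=n^\kappa=n^{\eta L^2}$, the lemma applies for large $n$ and gives
$$
hF(1)\le\int_{-L-1}^{L+1}F(e^s)\,n^{-\eta s^2}ds+Cn^{-\eta}\le\max_{|s|\le L+1}\frac{n^{-\eta s^2}}{e^sv(e^s)}+Cn^{-\eta}.
$$
The right side does not depend on $F$ and tends to $1/v(1)$. Thus $\limsup\lambda_n/\log n\le\kappa/(2\pi b\,v(1))$. Letting $\eta\to0$ and $b\to\pi/2$ finishes the proof.
\end{proof}

Formula (\ref{intro1}) follows from (\ref{measures}). Let us compare it with the inclusion constant on the whole of $\bR^d$, which by \cite[Corollary 3.2]{ZZ} is the supremum of the ratio of the two Fourier transforms. Put $q:=\gamma/(4\sigma^2)$ and $m:=(d+1)/2$. At the frequency $\xi$, with $y:=q+\gamma\|\xi\|^2/4$, this ratio is
$$
\sqrt{\frac\pi q}\;e^q\,\frac{y^me^{-y}}{\Gamma(m)}\le e^q\sqrt{\frac{d+1}{4q}},
$$
by Stirling's inequality. So point sets that attain (\ref{intro1}) asymptotically must span at least $(4/\pi^3+o(1))(\log n)^2$ dimensions. The $O(\log n)$ dimensions in which all distances can be preserved up to a constant factor are not enough.

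The same arguments give the order of growth when $G_\gamma$ is replaced by any mixture over a compact range of widths. For such mixtures, the criterion of \cite[Proposition 3.4]{ZZ} has a finite form in which the density of $\mu$ is averaged at the scale $1/\log n$.

\begin{theorem}\label{resolution}
Let $\nu$ be as in Theorem \ref{loglaw}, and let $\mu$ be a probability measure with compact support in $(0,\infty)$. Then
$$
\lambda_n(K_\mu,K_\nu)\asymp m_n\log n,\qquad\mbox{where}\quad m_n:=\sup_{u\in\bR}\mu\Bigl(\Bigl\{t:|\log t-u|\le\frac1{\log n}\Bigr\}\Bigr).
$$
\end{theorem}
\begin{proof}
Covering the support of $\mu$ shows that $m_n\ge c/\log n$. Choose $u$ for which the set in the definition of $m_n$ has measure at least $m_n/2$. Such $u$ stay bounded as $n\to\infty$. With $g$ and $\omega$ from (\ref{g}) and (\ref{omega}), let $g_u(t):=g(te^{-u})$. This is the Laplace transform of a measure of total variation $\|\tau\|$. For large $n$ we have $g_u\ge1/2$ on the chosen set, so $\int g_u^2d\mu\ge m_n/8$. The range $|\log t-u|\le1$ contributes at most $C/\omega$ to $\int g_u^2d\nu$, and its complement at most $\omega^{-2}$. The lower bound now follows from Lemma \ref{axes}.

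Conversely, let $F\in\cF_n$ with $\int F\,d\nu=1$. The function $S(y):=(\sin y/y)^2$ satisfies $|S(y)|\le e^{2|\im y|}$. For $t$ in the support of $\mu$, put
$$
f(s):=F(te^s)\,n^{-s^2}S(s\log n).
$$
By (\ref{local}), $|f(s)|\le Cn^{4-(\re s)^2}$ for $|\re s|\le4$ and $|\im s|\le1$, uniformly in $t$. Lemma \ref{trapezoid} with $b=1$, $L=3$ and $h=2\pi/(5\log n)$ gives, for large $n$,
$$
hF(t)\le\int_JF(e^u)\,S\bigl((u-\log t)\log n\bigr)du+\frac Cn,
$$
where $J$ is a compact interval that depends only on $\mu$. We have $\int_JF(e^u)du\le C$ because $v$ is positive and continuous. As $S(y)\le2/(1+y^2)$ on $\bR$, we also have $\int S((u-\log t)\log n)\,d\mu(t)\le Cm_n$ for every $u$. Integration in $t$ therefore yields $h\int F\,d\mu\le Cm_n+C/n\le Cm_n$.
\end{proof}

\section{Exponential Kernels}

Throughout this section $\mu_\rho$ is the measure of $\cE_{1/\rho}$, for $0<\rho\le1$. The substitution $t=1/(4w)$ in (\ref{measures}) gives, for every nonnegative Borel function $F$,
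\begin{equation}\label{substitution}
\int F\,d\mu_\rho=\frac\rho{\sqrt\pi}\int_0^\infty F\Bigl(\frac1{4w}\Bigr)e^{-\rho^2w}\frac{dw}{\sqrt w}.
\end{equation}
For $\rho<1$ we define $\phi\in(0,\pi/2)$ by
$$
\cos\phi=1-\rho^2 .
$$
We first prove an upper bound that is uniform in $\rho$. The uniformity is needed in Section 5.

\begin{lemma}\label{threelines}
There is an absolute constant $C$ such that for all $n\ge2$, $0<\rho<1$ and $0<\varepsilon<\phi$,
$$
\lambda_n(\cE_{1/\rho},\cE_1)\le C\rho\,(n/\varepsilon)^{\frac{\pi-2\phi}{\pi-2\varepsilon}}.
$$
\end{lemma}
\begin{proof}
All constants in this proof are absolute. Let $F\in\cF_n$ with $\int F\,d\mu_1=1$, and put $H(w):=F(1/(4w))$. A nonzero $z$ belongs to $D_T$ if and only if $\re(1/z)\ge1/T$. So Theorem \ref{disc} says that $|H(w)|\le nH(u)$ whenever $0<u\le\re w$. We integrate this against $e^{-u}u^{-1/2}du$ over $0<u<\min(1,\re w)$ and use (\ref{substitution}) to obtain
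\begin{equation}\label{H}
|H(w)|\le Cn\bigl(1+(\re w)^{-1/2}\bigr),\qquad\re w>0.
\end{equation}

Consider
$$
\Psi(s):=\int_0^\infty H(w)\,e^{-sw}\frac{\sqrt w}{1+w}\,dw,\qquad\re s>0.
$$
Since $H\ge0$ on $(0,\infty)$ and $\sqrt w/(1+w)\le w^{-1/2}$, the normalization of $F$ gives
\begin{equation}\label{right}
|\Psi(s)|\le\sqrt\pi,\qquad\re s\ge1.
\end{equation}
Splitting the integral (\ref{substitution}) at $w=1$ gives
\begin{equation}\label{split}
\int F\,d\mu_\rho\le C\rho\,\bigl(1+\Psi(\rho^2)\bigr).
\end{equation}

The function $H$ is analytic and bounded on $\re w>0$. Rotating the ray of integration within this half-plane therefore continues $\Psi$ analytically to $\bC\setminus(-\infty,0]$. For $s=|s|e^{i\alpha}$ with $|\alpha|<\pi$, we may use the ray $w=re^{-i\alpha/2}$, $r>0$. Put $\kappa:=\cos(\alpha/2)$. On this ray,
$$
\re w=\kappa r,\qquad\re(sw)=\kappa|s|r,\qquad\Bigl|\frac{\sqrt w}{1+w}\Bigr|\le\min(1,r^{-1/2}).
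$$
Hence by (\ref{H}),
\begin{equation}\label{slit}
|\Psi(s)|\le Cn\int_0^\infty(\kappa r)^{-1/2}e^{-\kappa|s|r}dr\le\frac{Cn}{\kappa\sqrt{|s|}}=\frac{Cn}{\re\sqrt s}.
\end{equation}

Now let $\zeta=a+ib$ with $\varepsilon\le a\le\pi/2$. The number $1-\cos\zeta$ is the square of $\sqrt2\sin(\zeta/2)$, whose real part is $\sqrt2\sin(a/2)\cosh(b/2)\ge c\varepsilon$. By (\ref{slit}), the function $\Psi(1-\cos\zeta)$ is analytic on this strip and bounded there by $Cn/\varepsilon$. On the line $a=\pi/2$ we have $\re(1-\cos\zeta)=1$, so (\ref{right}) applies. Hadamard's three lines theorem at $\zeta=\phi$ gives
$$
\Psi(\rho^2)\le C\,(n/\varepsilon)^{\frac{\pi-2\phi}{\pi-2\varepsilon}}.
$$
Together with (\ref{split}), this proves the lemma.
\end{proof}

\begin{theorem}\label{arcsine}
Let $\sigma_1>\sigma_2>0$ and $\theta:=\frac2\pi\arcsin(1-\sigma_2^2/\sigma_1^2)$. Then for all large $n$,
$$
c\,\frac{n^\theta}{(\log n)^2}\le\lambda_n(\cE_{\sigma_1},\cE_{\sigma_2})\le C\,(n\log n)^\theta .
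$$
\end{theorem}
\begin{proof}
After a dilation, $\sigma_2=1$ and $\sigma_1=1/\rho$, and then $\theta=1-2\phi/\pi$. In Lemma \ref{threelines} take $\varepsilon=1/\log n$. The exponent becomes $\theta+O(1/\log n)$, which proves the upper bound.

The lower bound uses the modified Bessel function of imaginary order $i\omega$. It is the real function
$$
k_\omega(x):=\frac12\int_\bR e^{-x\cosh u+i\omega u}du,\qquad x>0.
$$
Moving the contour to $\im u=\alpha$, where $0\le\alpha<\pi/2$, gives
\begin{equation}\label{shift}
k_\omega(x)=\frac{e^{-\omega\alpha}}2\int_\bR\exp\bigl(-x\cos\alpha\cosh u+i(\omega u-x\sin\alpha\sinh u)\bigr)du.
\end{equation}
For $\omega\ge1$, the choice $\alpha=\pi/2-1/\omega$ shows that
\begin{equation}\label{besselbound}
|k_\omega(x)|\le e^{1-\pi\omega/2}\,k_0\bigl(x\sin(1/\omega)\bigr).
\end{equation}
Recall that $k_0$ has a logarithmic singularity at $0$ and decays exponentially at infinity. We also need the identity \cite[6.618(3)]{GR}
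$$
\int_0^\infty e^{-tr^2}k_{2\omega}(r)\,dr=\frac{\sqrt\pi}{4\sqrt t\,\cosh\pi\omega}\;e^{1/(8t)}\,k_\omega\Bigl(\frac1{8t}\Bigr),\qquad t>0.
$$
Let $\tau$ be the image of the measure $\sqrt{2/\pi}\,\cosh(\pi\omega)\,k_{2\omega}(r)dr$ under $r\mapsto r^2$. By (\ref{besselbound}) with $2\omega$ in place of $\omega$, we have $\|\tau\|\le C\omega$. By the identity, the Laplace transform of $\tau$ is
$$
g(t)=\sqrt x\,e^xk_\omega(x),\qquad x=\frac1{8t}.
$$
Formula (\ref{substitution}) with $w=2x$ now gives
\begin{equation}\label{gsquare}
\int g^2d\mu_\rho=\rho\sqrt{\frac2\pi}\int_0^\infty\sqrt x\,e^{2(1-\rho^2)x}\,k_\omega(x)^2dx .
\end{equation}
The same formula holds with $1$ in place of $\rho$, and then (\ref{besselbound}) yields
\begin{equation}\label{denominator}
\int g^2d\mu_1\le C\omega^{3/2}e^{-\pi\omega}.
\end{equation}

To bound (\ref{gsquare}) from below, keep only the range $x=\omega/\sin\phi+y\sqrt\omega$ with $0\le y\le1$. Since $\sqrt x\ge\sqrt\omega$ there and $1-\rho^2=\cos\phi$,
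$$
\int g^2d\mu_\rho\ge c\,e^{-2\omega\phi}\int_0^1I_\omega(y)^2dy,\qquad I_\omega(y):=\sqrt\omega\,e^{\omega\phi+x\cos\phi}\,k_\omega(x).
$$
By (\ref{shift}) with $\alpha=\phi$ and $u=s/\sqrt\omega$,
$$
I_\omega(y)=\frac12\int_\bR\exp\Bigl(-x\cos\phi\,(\cosh u-1)+i\omega(u-\sinh u)-iy\sqrt\omega\sin\phi\sinh u\Bigr)ds .
$$
The integrand has modulus at most $e^{-\frac12s^2\cot\phi}$. By dominated convergence,
$$
\lim_{\omega\to\infty}I_\omega(y)=\frac12\int_\bR e^{-\frac12s^2\cot\phi-iys\sin\phi}\,ds>0 .
$$
Fatou's lemma then shows that $\int g^2d\mu_\rho\ge ce^{-2\omega\phi}$ for all large $\omega$.

Finally, take $\omega:=(\log n)/\pi$. By Lemma \ref{axes} and (\ref{denominator}),
$$
\lambda_n(\cE_{1/\rho},\cE_1)\ge\frac{c\,n^{-2\phi/\pi}}{\omega^{3/2}/n+\omega^2/(n-1)}\ge\frac{c\,n^\theta}{(\log n)^2},
$$
as required.
\end{proof}

For example, halving the width of an exponential kernel costs the factor $2^d$ on $\bR^d$ by \cite[Proposition 3.5]{ZZ}. On $n$ points the worst cost is $n^{\theta+o(1)}$, where $\theta=\frac2\pi\arcsin\frac34\approx0.54$.

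\section{A Table of Growth Rates}

We can now give a finite counterpart of the table in \cite[Theorem 3.7]{ZZ} for the three radial families. Its two superpolynomial rates are determined only up to exponential factors. The notation $e^{\Theta(n)}$ means that $\log\lambda_n\asymp n$.

\begin{theorem}\label{table}
Fix positive parameters $\gamma_j,\sigma_j,\beta_j$, $j=1,2$. As $n\to\infty$, the constant $\lambda_n(K,G)$ behaves as follows, where $K$ labels the row, $G\ne K$ labels the column, and $\theta$ is as in Theorem \ref{arcsine}.
{\small
$$
\renewcommand{\arraystretch}{1.7}
\begin{array}{|c|c|c|c|}\hline
&G_{\gamma_2}&\cE_{\sigma_2}&M_{\beta_2}\\\hline
G_{\gamma_1}
&\begin{array}{ll}\asymp n&\mbox{if }\gamma_1>\gamma_2\\ e^{\Theta(n)}&\mbox{if }\gamma_1<\gamma_2\end{array}
&\sim\dfrac{2\sigma_2\,e^{\gamma_1/(4\sigma_2^2)}}{\pi^{3/2}\sqrt{\gamma_1}}\log n
&\sim\dfrac{\Gamma(\beta_2)\,\gamma_1^{\beta_2}e^{1/\gamma_1}}{\pi^2}\log n\\\hline
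\cE_{\sigma_1}
&+\infty
&\begin{array}{ll}n^{\theta+o(1)}&\mbox{if }\sigma_1>\sigma_2\\ \sigma_2/\sigma_1&\mbox{if }\sigma_1<\sigma_2\end{array}
&+\infty\\\hline
M_{\beta_1}
&e^{n\log n+O(n)}
&\asymp\dfrac n{(\log n)^{2\beta_1}}
&\begin{array}{ll}\asymp n^{\beta_1-\beta_2}&\mbox{if }\beta_1>\beta_2\\ \asymp n^{1-\beta_1/\beta_2}&\mbox{if }\beta_1<\beta_2\end{array}\\\hline
\end{array}
$$}
\end{theorem}

The two logarithmic entries are cases of Theorem \ref{loglaw}, and the entry $n^{\theta+o(1)}$ follows from Theorem \ref{arcsine}. The others are verified one at a time below. In each step, $\mu$ and $\nu$ are the measures (\ref{measures}) of $K$ and $G$.

\begin{enumerate}[(i)]
\item For all $n\ge2$, $\lambda_n(\cE_{\sigma_1},G_{\gamma_2})=\lambda_n(\cE_{\sigma_1},M_{\beta_2})=+\infty$. If $\sigma_1<\sigma_2$, then $\lambda_n(\cE_{\sigma_1},\cE_{\sigma_2})=\sigma_2/\sigma_1$.

\begin{proof}
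The first claim is (\ref{moments}) with $k=1$, since $\int t\,d\mu(t)=+\infty$. In the second claim the upper bound, already known from \cite[Proposition 3.5]{ZZ}, holds because $d\mu/d\nu\le\sigma_2/\sigma_1$. Two points at distance $r$ with coefficients $\pm1$ give the lower bound $(1-e^{-r/\sigma_1})/(1-e^{-r/\sigma_2})$, which tends to $\sigma_2/\sigma_1$ as $r\to0$.
\end{proof}

\item If $\gamma_1>\gamma_2$, then $c(n-1)\le\lambda_n(G_{\gamma_1},G_{\gamma_2})\le n$. If $\gamma_1<\gamma_2$, then
$$
(\gamma_2/\gamma_1)^{n-1}\le\lambda_n(G_{\gamma_1},G_{\gamma_2})\le(500\,\gamma_2/\gamma_1)^n .
$$

\begin{proof}
Let $\gamma_1>\gamma_2$. The upper bound is the real case of Theorem \ref{disc}, which goes back to \cite{Vybiral}. For the lower bound use Lemma \ref{axes} with $\tau=\delta_1-e^{-1/\gamma_2}\delta_0$, whose Laplace transform vanishes at $1/\gamma_2$ but not at $1/\gamma_1$. For $\gamma_1<\gamma_2$, use (\ref{moments}) with $k=n-1$ and Lemma \ref{turan}.
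\end{proof}

\item We have $\log\lambda_n(M_{\beta_1},G_{\gamma_2})=n\log n+O(n)$.

\begin{proof}
Theorem \ref{disc} and Lemma \ref{turan} give $F(t)\le(n+(500\gamma_2t)^n)F(1/\gamma_2)$ for all $F\in\cF_n$ and $t\ge0$. Together with (\ref{moments}), this shows that
$$
\gamma_2^{n-1}\,\frac{\Gamma(\beta_1+n-1)}{\Gamma(\beta_1)}\le\lambda_n(M_{\beta_1},G_{\gamma_2})\le n+(500\gamma_2)^n\,\frac{\Gamma(\beta_1+n)}{\Gamma(\beta_1)}.
$$
The claim follows from Stirling's formula.
\end{proof}

\item We have $\lambda_n(M_{\beta_1},\cE_{\sigma_2})\asymp n(\log n)^{-2\beta_1}$.

\begin{proof}
The lower bound is (\ref{simplex}) with $r=\sigma_2\log n$. For the upper bound take $\varepsilon=\phi/2$ in Lemma \ref{threelines}. The exponent is then at most $1-\phi/\pi$, and $\rho=\sqrt2\sin(\phi/2)\le\phi$. After a dilation we get
\begin{equation}\label{uniform}
\lambda_n(\cE_{\sigma_2/\rho},\cE_{\sigma_2})\le Cn^{1-\rho/\pi},\qquad0<\rho<1,
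\end{equation}
with $C$ absolute. Let $v_\rho$ be the density of $\cE_{\sigma_2/\rho}$ in (\ref{measures}). For $\rho\le\min(1,\sqrt t)$ we have $v_\rho(t)\ge c\rho\,t^{-3/2}$, and so
$$
\int_0^1\rho^{2\beta_1-1}v_\rho(t)\,d\rho\ge c\,\min(1,t)^{\beta_1+\frac12}\,t^{-\frac32}\ge c\,t^{\beta_1-1}e^{-t},\qquad t>0.
$$
Multiply by $F(t)$, integrate in $t$ and apply (\ref{uniform}). This gives
$$
\lambda_n(M_{\beta_1},\cE_{\sigma_2})\le C\int_0^1\rho^{2\beta_1-1}n^{1-\rho/\pi}d\rho\le\frac{Cn}{(\log n)^{2\beta_1}},
$$
which is the required upper bound.
\end{proof}

\item If $\beta_1<\beta_2$, then $\lambda_n(M_{\beta_1},M_{\beta_2})\asymp n^{1-\beta_1/\beta_2}$.

\begin{proof}
The lower bound is (\ref{simplex}) with $1+r^2=n^{1/\beta_2}$. For the upper bound let $\int F\,d\nu=1$ and $\delta:=n^{-1/\beta_2}$. By (\ref{local}), $F\le Cn$ on $[0,\delta]\subseteq D_1$. On $[\delta,\infty)$ we have $d\mu/d\nu\le C\delta^{\beta_1-\beta_2}$. Hence $\int F\,d\mu\le Cn\delta^{\beta_1}+C\delta^{\beta_1-\beta_2}\le Cn^{1-\beta_1/\beta_2}$.
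\end{proof}

\item If $\beta_1>\beta_2$, then $\lambda_n(M_{\beta_1},M_{\beta_2})\asymp n^{\beta_1-\beta_2}$.

\begin{proof}
The lower bound is (\ref{moments}) with $k=n-1$, because $\Gamma(\beta_1+n-1)/\Gamma(\beta_2+n-1)\sim n^{\beta_1-\beta_2}$. For the upper bound let $\int F\,d\nu=1$. Since $\nu([n,n+1])\ge ce^{-2n}$, some $T\in[n,n+1]$ satisfies $F(T)\le Ce^{2n}$. We have $500e^2y\le e^{y/2}$ for $y\ge30$, so Lemma \ref{turan} gives
$$
F(t)\le C\,(500e^2t/n)^n\le Ce^{t/2},\qquad t\ge30n.
$$
The integral of $F$ over $[30n,\infty)$ with respect to $\mu$ is therefore at most $C$. The integral over $[0,30n]$ is at most $Cn^{\beta_1-\beta_2}$, since $d\mu/d\nu$ has this bound there.
\end{proof}
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Aronszajn} N. Aronszajn, Theory of reproducing kernels, {\it Trans. Amer. Math. Soc.} {\bf 68} (1950), 337--404.

\bibitem{ChenXu} L. Chen and S. Xu, Deep neural tangent kernel and Laplace kernel have the same RKHS, arXiv:2009.10683, 2020.

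\bibitem{EMM} T. Erd\'elyi, C. Musco and C. Musco, Fourier sparse leverage scores and approximate kernel learning, arXiv:2006.07340, 2020.

\bibitem{GR} I. S. Gradshteyn and I. M. Ryzhik, {\it Table of Integrals, Series, and Products}, 7th ed., Academic Press, Amsterdam, 2007.

\bibitem{Khare} A. Khare, Sharp nonzero lower bounds for the Schur product theorem, arXiv:1910.03537, 2019.

\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, {\it S\'eminaire d'Analyse Fonctionnelle} 1980--1981, Exp. 5, \'Ecole Polytechnique, Palaiseau.

\bibitem{Schoenberg} I. J. Schoenberg, Metric spaces and completely monotone functions, {\it Ann. of Math. (2)} {\bf 39} (1938), 811--841.

\bibitem{TW} L. N. Trefethen and J. A. C. Weideman, The exponentially convergent trapezoidal rule, {\it SIAM Rev.} {\bf 56} (2014), 385--458.

\bibitem{Turan} P. Tur\'an, {\it On a New Method of Analysis and Its Applications}, Wiley, New York, 1984.

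\bibitem{Vybiral} J. Vyb\'iral, A variant of Schur's product theorem and its applications, {\it Adv. Math.} {\bf 368} (2020), 107140.

\bibitem{WI} T. Wenzel and A. Iske, Spectral alignment of kernel matrices and applications, arXiv:2409.04263, 2024.

\bibitem{ZZ} H. Zhang and L. Zhao, On the inclusion relation of reproducing kernel Hilbert spaces, arXiv:1106.4075, 2011.

\end{thebibliography}

\end{document}
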